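# Faster Rates Without a Model: Agnostic Active Learning Against Piecewise Constant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the gains of active sampling in nonparametric regression require the model to be true. The known gains concern functions on $[0,1]^d$ that are constant away from a $(d-1)$-dimensional boundary, and they come from concentrating samples near that boundary. We assume nothing about the regression function beyond a second moment bound on the observations, so there may be no boundary at all. The learner must only predict as well as the best piecewise constant function. We show that the whole polynomial gain survives. The minimax excess risk of active learning is of order $n^{-1/(d-1)}$ for $d\ge3$, and $1/n$ up to logarithms for $d=2$, while no passive method improves on $n^{-1/d}$. In other words, an oracle inequality with leading constant one holds at the active rate. The method is a randomized search that either finds what the best partition finds, or comes upon enough other structure to compensate. We also obtain the corresponding rates for piecewise smooth functions, and for classification without any noise condition.

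## 1 Introduction

An active learner chooses each sample location after seeing the earlier observations. Castro, Willett and Nowak [5] studied this freedom for regression functions that are constant off a set of box-counting dimension $d-1$. The best passive rate for the squared error is $n^{-1/d}$. Their preview and refinement method comes arbitrarily close to the exponent $1/(d-1)$ for each function with a cusp-free boundary, and by a result of Korostelev [11] no larger exponent is possible.

The two halves of that comparison rest on different foundations. The passive analysis in [5] goes through an oracle bound, which remains meaningful when the function is not piecewise constant. The active analysis uses the model in an essential way, since it abandons most of the domain after the preview. A real image or field has texture everywhere, and the piecewise constant description is only an approximation. *Is the faster rate a property of piecewise constant signals, or of piecewise constant approximation?*

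We show that it is a property of the approximation. For $d\ge3$ there is an active strategy such that, for **every** bounded measurable regression function $f$,

$$\mathbb E\|\hat f_n-f\|^2\ \le\ \inf_{g\in \mathrm{PC}(\beta)}\|g-f\|^2+Cn^{-1/(d-1)}. \tag{1}$$

Here $\mathrm{PC}(\beta)$ is the piecewise constant class of [5]. The constant one in front of the infimum is the point of (1). The infimum is typically of order one, and then a bound with any larger constant gives no rate for the excess risk.

The polynomial gains of which we are aware in nonparametric problems assume structure in the truth. Examples are a Bayes classifier with a smooth or box-counting boundary, together with a noise condition [4, 6], and sparse, detectable wavelet coefficients [3].

The agnostic theory drops such assumptions, but it is pessimistic when the best error $\nu$ in the class is not small. For classes of VC dimension $v$, the leading term of the worst-case label complexity is $v\nu^2/\epsilon^2$ [10, 2, 9], which for constant $\nu$ is the passive order. Disagreement-based bounds [8], including recent ones for decision trees [18], give nothing here, because a small island can be added to a constant function anywhere in the cube. In misspecified linear regression, active sampling improves the constant in the rate [16].

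Two earlier works are especially close in their ideas. Rakhlin, Sridharan and Tsybakov [15] compare well-specified and misspecified rates for passive regression, and show that the two can differ for large classes. We borrow one of their lower bound arguments. Puchkin and Zhivotovskiy [14] show that an active learner with an option to abstain can profit from doing *better* than the class on part of the domain. We use a compensation of this kind, with the ordinary loss and a different mechanism.

Section 2 sets out the problem and Section 3 gives the lower bounds. Section 4 describes the strategy and states the upper bounds. Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Problem Statement

Let $d\ge2$. The unknown object is a family of distributions $P(\cdot\mid x)$, $x\in[0,1]^d$.

**(A1)** Given the past and the location $X_i$, the observation $Y_i$ has law $P(\cdot\mid X_i)$.

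**(A2.1) Regression:** $\mathbb E[Y^2\mid x]\le1$ for all $x$, and the loss is $\ell(a,y)=(a-y)^2$.

**(A2.2) Classification:** observations and predictions lie in $\{0,1\}$, and $\ell(a,y)=\mathbf 1\{a\ne y\}$.

**(A3.1) Passive learning:** the $n$ locations are chosen, possibly at random, before anything is observed.

**(A3.2) Active learning:** each location may also depend on the earlier observations.

After rescaling, (A2.1) covers any bounded function in Gaussian noise. The risk of a predictor $h$ on a set $Q$ is

$$R_Q(h)=\int_Q\mathbb E[\ell(h(x),Y)\mid x]\,dx ,$$

and $R(h)$ denotes the risk on the whole cube. In regression, $R(h)-R(g)=\|h-f\|^2-\|g-f\|^2$, where $f(x)=\mathbb E[Y\mid x]$ and $\|\cdot\|$ is the $L_2$ norm.

Let $\mathcal D_j$ be the partition of the cube into $2^{dj}$ dyadic *cells* of side $2^{-j}$. Cells are half-open except at the upper faces of the cube. Each cell has $2^d$ children, and the cube itself is the *root*.

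**Definition 1.** A set is a *$\beta$-boundary* if, for each $0<r\le1$, it is covered by at most $\beta r^{-(d-1)}$ closed balls of diameter $r$. The class $\mathrm{PC}(\beta)$ consists of the bounded functions that are locally constant off some $\beta$-boundary. Its $\{0,1\}$-valued members form $\mathrm{PC}_{01}(\beta)$.

Up to the value of $\beta$, the latter is the box-counting class used in classification [17].

**Definition 2.** A bounded measurable $g$ belongs to $\mathrm{PS}(L,\alpha,\beta)$ if there is a $\beta$-boundary with the following property. On every cell $Q$ disjoint from it, $g$ is uniformly within $L\operatorname{diam}(Q)^\alpha$ of a polynomial of degree less than $\alpha$.

This is the property of piecewise smooth functions used in [5, Appendix E]. The class contains $\mathrm{PC}(\beta)$ and the usual Hölder ball.

**Definition 3.** The *minimax excess risk* against a class $\mathcal G$ is

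$$V_n(\mathcal G)=\inf\ \sup_P\Big\{\mathbb E R(\hat f_n)-\inf_{g\in\mathcal G}R(g)\Big\}.$$

The first infimum is over all estimators and sampling strategies using at most $n$ observations. We write $V_n^{\rm pas}$ under (A3.1) and $V_n^{\rm act}$ under (A3.2). We use (A2.2) for $\mathrm{PC}_{01}$ and (A2.1) for the other classes.

The estimator need not belong to $\mathcal G$. Constants $c,C>0$ depend only on $d,\beta,L,\alpha$ and may change from line to line. All rate statements are for $n$ large enough.

## 3 Fundamental Limits

### 3.1 Passive Learning

**Theorem 1.** *There is $\beta_0=\beta_0(d)$ such that, for $\beta\ge\beta_0$, we have $V_n^{\rm pas}(\mathcal G)\ge cn^{-1/d}$ for each of the three classes above.*

### 3.2 Active Learning

Define

$$\psi_n=\begin{cases}n^{-2\alpha/(2\alpha+d)},&\alpha\ge d/4,\\ n^{-\alpha/(d-\alpha)},&\alpha<d/4.\end{cases}$$

**Theorem 2.** *For $\beta\ge\beta_0$ we have $V_n^{\rm act}(\mathcal G)\ge cn^{-1/(d-1)}$ for each of the three classes. Moreover, $V_n^{\rm act}(\mathrm{PS}(L,\alpha,\beta))\ge c\psi_n$.*

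These bounds adapt known arguments. The exponents $1/d$, $1/(d-1)$ and $2\alpha/(2\alpha+d)$ already occur when the model is true [12, 11, 5]. The exponent $\alpha/(d-\alpha)$ is the exponent $1/(p-1)$ of [15, Theorem 7], with $p=d/\alpha$. Appendix A gives the short proofs. Our contribution is to attain the bounds of Theorem 2 for every $P$.

## 4 Learning Strategies

### 4.1 Gains and Thin Trees

Let $\mathcal H$ be the family of local models. It consists of the real constants for $\mathrm{PC}$, the constants $0$ and $1$ for $\mathrm{PC}_{01}$, and the polynomials of degree less than $\alpha$ for $\mathrm{PS}$. For a cell $Q$ put

$$r_Q=\min_{h\in\mathcal H}R_Q(h),\qquad e_Q=r_Q-\sum_{Q'\text{ child of }Q}r_{Q'},\qquad w_Q=\frac{e_Q}{\operatorname{vol}(Q)}.$$

Thus $e_Q$ is the *gain* from splitting $Q$, as in dyadic CART [7]. Since $0\in\mathcal H$, we have $0\le e_Q\le r_Q\le \operatorname{vol}(Q)$. For a set $S$ of cells, $e(S)$ and $w(S)$ denote the sums over $S$. Let $\kappa=1$ for regression and $\kappa=2$ for classification.

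**Lemma 1.** *Let $Q$ be a cell.*

*(i) From $m$ uniform samples in $Q$ one can fit $\hat h\in\mathcal H$ with $\mathbb E R_Q(\hat h)\le r_Q+C\operatorname{vol}(Q)m^{-1/\kappa}$.*

*(ii) Let $0<\tau\le1$ and $0<\gamma\le1/2$. There is a test, using at most $C\tau^{-\kappa}\log(1/\gamma)$ samples, that accepts with probability at least $1-\gamma$ if $w_Q\ge\tau$, and with probability at most $\gamma$ if $w_Q\le\tau/4$.*

Put $b=\max\{1,2^d\beta\}$ and $k_j=b2^{(d-1)j}$. A set $T$ of cells is a *thin tree* if it contains the ancestors of each of its members, and $T_j=T\cap\mathcal D_j$ has at most $k_j$ elements for every $j$. A ball of diameter $2^{-j}$ meets at most $2^d$ cells of $\mathcal D_j$. Hence the cells that meet a $\beta$-boundary form a thin tree.

A piecewise constant competitor improves on the best constant by at most the total gain of its tree. Our task is to collect as much gain as any thin tree does.

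It is tempting to descend from the root, keeping the cells that look most active. To see the difficulty, imagine that one half of the cube contains scattered specks, and the other half a thin, finely patterned sheet. The specks may dominate at coarse scales and yet be too sparse to collect cheaply. The sheet is inconspicuous, but is cheap to follow once one of its points is known. This suggests searching outward from discoveries made at the fine scale.

### 4.2 Search with Compensation

Fix a depth $j$, write $k=k_j$, and call the cells of $\mathcal D_j$ *sites*. Suppose that $A$ is an unknown set of sites, and that we may ask whether a given site lies in $A$.

A cell of $\mathcal D_{j-t}$ has *height* $t$, and contains $2^{dt}$ sites. For $0\le t\le j$ set

$$a_t=\frac1{(t+1)(t+2)},\quad \Gamma_j=1\quad(d\ge3);\qquad\quad a_t=\frac1{j+1},\quad\Gamma_j=(j+1)^3\quad(d=2).$$

In both cases

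$$\sum_ta_t\le1,\qquad \sum_t2^{-(d-2)t}a_t^{-2}\le C\Gamma_j. \tag{2}$$

The search has an accuracy parameter $s\in\{1,2,4,\dots\}$. It runs in rounds $u=1,2,4,\dots,s$. Round $u$ uses

$$\lambda_u=1+2\ln\frac su,\qquad \theta_t=\frac{a_t2^{(d-1)t}}{u},\qquad M_t=\Big\lceil\frac{\lambda_u2^{dt}}{\theta_t}\Big\rceil,\qquad N_t=\Big(1+\frac{64}{a_t}\Big)k_{j-t}.$$

In each round, every cell $K$ of height $t$ has a fresh list $U_K$ of $M_t$ independent uniform sites of $K$. To *probe* $K$ is to ask about the sites on its list. Those that lie in $A$ are *found*. A round proceeds as follows.

**Start:** Probe the root.

**Spread:** A cell of height $t<j$ *fires*, at most once in the round, when it contains at least $\theta_t$ distinct sites found in this round. We then probe all children of its parent that have not yet been probed in this round. Firings are processed one at a time.

**Stop:** As soon as more than $N_t$ cells of some height $t$ have fired, the round *overflows* and the whole search ends. If instead no further cell can fire, the round is *complete* and the next one begins.

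The output $S$ consists of the sites found in all rounds. If there are more than $\lceil33k\rceil$ of them, we keep any $\lceil33k\rceil$.

**Lemma 2 (Search Lemma).** *The search asks at most $C\Gamma_jks$ questions and returns $S\subseteq A$ with $|S|\le34k$. For every $A$ and every thin tree $T$,*

$$\mathbb E\Big[\,32\,|(A\cap T)\setminus S|-|S\setminus T|\,\Big]\le\frac{96k}{s}.$$

The proof is in Appendix C. The set $A$ is arbitrary, and the search may miss all of $A\cap T$. The lemma says that, up to a small remainder, each missed site is paid for by 32 sites that the competitor cannot use. This surplus lets us work with tests that determine $w_Q$ only up to a factor of four, and still obtain leading constant one.

To apply the lemma, fix an integer $q\ge0$. For each $\tau\in\{1,2^{-1},\dots,2^{-q}\}$, run the search with $s=2^q\tau$. Answer its questions by the test of Lemma 1(ii), with threshold $\tau$ and $\gamma=1/(2\Gamma_js^2)$. A question repeated within one search receives the stored answer. Let $S_j$ be the union of the $q+1$ outputs.

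**Lemma 3.** *This procedure uses at most*

$$C\,\Gamma_j\,2^{(d-1)j+\kappa q}(q+1)(q+1+\log\Gamma_j) \tag{3}$$

*samples, and $|S_j|\le34(q+1)k_j$. For every $P$ and every thin tree $T$,*

$$\mathbb E\Big[e(T_j\setminus S_j)-\tfrac12e(S_j\setminus T)\Big]\le C(q+1)2^{-j-q}. \tag{4}$$

### 4.3 Piecewise Constant Competitors

The strategy has two steps. The maximal depth $J$ and the accuracies $q_j$ are specified in Appendix E.

**Selection:** For $j=0,\dots,J$, compute $S_j$ with $q=q_j$.

**Fitting:** Fit a local model on the root. Then, for $j=0,\dots,J$ in turn and each $Q\in S_j$, overwrite the current predictor on each child of $Q$ by a fit from $2^{\kappa q_j}$ fresh samples.

The selected cells need not form a tree.

**Theorem 3 (Main Theorem).** *For every $\beta>0$,*

$$V_n^{\rm act}(\mathrm{PC}(\beta))\le C\begin{cases}n^{-1/(d-1)},&d\ge3,\\ (\log n)^8/n,&d=2.\end{cases}$$

By Theorem 2, the rate is exact for $d\ge3$ and $\beta\ge\beta_0$. In the special case $f\in\mathrm{PC}(\beta)$, the theorem gives the exponent conjectured in [5], uniformly and without the cusp-free condition.

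The same proof applies to classification.

**Theorem 4.** *For every $\beta>0$,*

$$V_n^{\rm act}(\mathrm{PC}_{01}(\beta))\le C\begin{cases}n^{-1/(d-1)},&d\ge4,\\ (\log n)^{7/2}n^{-1/2},&d=3.\end{cases}$$

For $d\ge3$, active classification is therefore polynomially faster than passive classification, with no assumption on the noise, the Bayes classifier or the best error in the class. This is consistent with the agnostic lower bounds. The bound of [10] is of order $n^{-1/2}$, and that of [2] uses a marginal distribution supported on a shattered set.

### 4.4 Piecewise Smooth Competitors

A piecewise smooth competitor can also collect a small part of the gain of every cell outside its tree. We match this by splitting, in addition, a random fraction of all cells at each depth. Appendix F gives the details.

**Theorem 5.** *For $d\ge2$ and $\alpha\ne d/4$,*

$$V_n^{\rm act}(\mathrm{PS}(L,\alpha,\beta))\le C\max\{\psi_n,\ n^{-1/(d-1)}\}.$$

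*For $\alpha=d/4$ the bound holds with $\psi_n$ multiplied by $(\log n)^{4/3}$.*

For $\alpha\neq d/4$ this matches Theorem 2, including in the plane. When $\alpha\ge\min\{1,d/4\}$, the exponent is that of $\max\{n^{-2\alpha/(2\alpha+d)},n^{-1/(d-1)}\}$, the lower bound of [5, Theorem 6] for a true model. For smaller $\alpha$ the agnostic rate is the slower $n^{-\alpha/(d-\alpha)}$.

## 5 Final Remarks and Open Questions

The usual explanation of active gains in regression is that the complexity of the signal is concentrated in a small region. Our results show that it is enough for the complexity of the *competitor* to be concentrated. If the signal has so much other structure that the search is overwhelmed, then that structure is itself worth fitting.

Logarithmic gaps remain in three borderline cases: $d=2$ in Theorem 3, $d=3$ in Theorem 4, and $\alpha=d/4$ in Theorem 5. We do not claim that our powers of $\log n$ are optimal. The strategy also uses knowledge of $\beta$ and $\alpha$, and the risk is measured under the uniform distribution.

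Finally, compensation takes the estimator outside the comparison class. We do not know the best rate for an active learner that must return a member of $\mathrm{PC}(\beta)$.

## A Proofs of Theorems 1 and 2

Let $h=1/m$ with $m$ an integer. Cut the cube into $m$ parallel slabs, each made of $m^{d-1}$ cubes of side $h$. In one slab, let $f$ equal independent fair bits on these cubes. Let $f=0$ elsewhere, and let $Y=f(X)$.

The faces of the cubes in that slab are covered by $Cr^{-(d-1)}$ balls of diameter $r$ if $h\le r\le1$. If $r<h$, they are covered by $Cm^{d-1}(h/r)^{d-1}=Cr^{-(d-1)}$ balls. Here $C$ depends only on $d$. So for $\beta\ge\beta_0(d)$, the function $f$ lies in all three classes and has zero risk.

Given the data, the bits of unvisited cubes are still fair. Each such cube contributes at least $h^d/4$ to the expected risk. If at least half of the cubes are unvisited on average, the expected excess risk is at least $h/8$.

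For an active strategy this holds with $m=\lceil(2n)^{1/(d-1)}\rceil$. For a passive strategy, take $m=\lceil(2n)^{1/d}\rceil$ and choose a slab whose expected number of samples is at most $n/m$. This proves Theorem 1 and the first claim of Theorem 2.

Theorem 3 of [5] states that, in Gaussian noise, every active strategy has maximal squared error at least $cn^{-2\alpha/(2\alpha+d)}$ over a Hölder ball. Its proof uses sums of disjoint smooth bumps whose heights tend to zero. With noise variance $1/2$, these satisfy (A2.1). This gives the bound $c\psi_n$ for $\alpha\ge d/4$.

For $\alpha<d/4$ we follow the idea of [15]. Let $Y=f(X)$, where $f$ equals independent fair signs $\xi_Q$ on all $m^d$ cubes of side $h$. At most $n$ cubes are visited, so $\mathbb ER(\hat f_n)\ge1-nh^d$.

Take a nonzero smooth function $0\le\varphi\le1$ supported inside the open unit cube, and let $\varphi_Q$ be its rescaled copy on $Q$. For a small constant $c_0$, the function $g=c_0h^\alpha\sum_Q\xi_Q\varphi_Q$ lies in the Hölder ball, and

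$$R(g)=1-2c_0h^\alpha\!\int\varphi+c_0^2h^{2\alpha}\!\int\varphi^2\le1-c_1h^\alpha .$$

The expected excess risk is at least $c_1h^\alpha-nh^d$. Take $m=\lceil(2n/c_1)^{1/(d-\alpha)}\rceil$. □

## B Proof of Lemma 1

*Regression.* Let $\phi_1,\dots,\phi_D$ be orthonormal for the uniform probability on $Q$. Estimate $z_i=\mathbb E[Y\phi_i(X)]$ by a mean $\hat z_i$ of $m$ samples. By (A2.1), $\mathbb E|\hat z-z|^2\le D/m$. Taking a basis of $\mathcal H$ proves (i).

For (ii), take a basis of the functions that belong to $\mathcal H$ on each child and are orthogonal to $\mathcal H$ on $Q$. Then $|z|^2=w_Q$. Accept if $|\hat z|>\frac34\sqrt\tau$. An error requires $|\hat z-z|\ge\sqrt\tau/4$, which has probability at most $1/4$ when $m\ge64D/\tau$.

*Classification.* Let $z$ be the mean of $2Y-1$ on $Q$, so that $r_Q=\operatorname{vol}(Q)(1-|z|)/2$. The majority label has excess risk at most $\operatorname{vol}(Q)|\hat z-z|$, and $\mathbb E|\hat z-z|\le m^{-1/2}$. This proves (i).

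If $z_i$ are the corresponding means on the children, then $w_Q=\frac12(\operatorname{avg}_i|z_i|-|\operatorname{avg}_iz_i|)$. With $m$ samples per child, the plug-in estimate has mean absolute error at most $m^{-1/2}$. Accept if it exceeds $5\tau/8$. By Markov's inequality, the error probability is at most $1/4$ when $m\ge C\tau^{-2}$.

In both cases, a majority vote over $O(\log(1/\gamma))$ repetitions completes (ii). □

## C Proof of Lemma 2

*Number of questions.* In round $u$ we have $M_t\le2\lambda_uu2^t/a_t$ and $1\le N_t\le65k2^{-(d-1)t}/a_t$. A firing at height $t$ causes at most $2^dM_t$ questions, and the root causes $M_j$. By (2), the round asks at most

$$\sum_{t=0}^j2^dN_tM_t\le C\Gamma_jk\,u\lambda_u$$

questions. Since $u$ runs over powers of two, $\sum_uu\lambda_u\le Cs$. The bound on $|S|$ follows from $k\ge1$.

*The core of a round.* Fix $A$ and $T$. Imagine that the lists of all rounds, including rounds never reached, are drawn in advance. For round $u$, define sets of sites $W^\circ(K)$ and $W(K)$ by induction on the height $t$ of $K$.

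For a site, let $W^\circ(K)=\{K\}\cap A\cap T$. For any other cell, let $W^\circ(K)$ be the union of $W(K')$ over its children $K'$. Put

$$W(K)=\begin{cases}W^\circ(K),&\text{if }|W^\circ(K)|\ge\theta_t\text{ and }U_K\text{ meets }W^\circ(K),\\ \emptyset,&\text{otherwise.}\end{cases}$$

The *core* is $W(\text{root})$. Every site of $A\cap T$ outside the core is discarded at exactly one cell. That cell contains a site of $T$, so it belongs to $T$.

The number of sites discarded because $|W^\circ(K)|<\theta_t$ is at most

$$\sum_tk_{j-t}\theta_t=\frac ku\sum_ta_t\le\frac ku. \tag{5}$$

Let $Z_u$ count the other discarded sites. The set $W^\circ(K)$ depends only on lists of smaller height, so it is independent of $U_K$. Given that it has size $x\ge\theta_t$, the expected number of sites discarded at $K$ is

$$x(1-x2^{-dt})^{M_t}\le xe^{-\lambda_ux/\theta_t}\le\theta_te^{-\lambda_u}.$$

The last step holds because $ye^{-\lambda_uy}$ decreases for $y\ge1$. Summing as in (5) gives $\mathbb EZ_u\le(k/u)(u/s)^2$. Therefore

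$$|(A\cap T)\setminus\text{core}|\le\frac ku+Z_u,\qquad\quad\sum_u\mathbb EZ_u\le\frac{2k}s. \tag{6}$$

*A complete round finds its core.* We claim that if a complete round finds one site of $W(K)$, then it finds all of $W(K)$. This is clear at height zero.

Let $K$ have height $t\ge1$, and suppose that a site of $W(K)$ is found. It lies in $W(K')$ for some child $K'$. By induction, all of $W(K')$ is found. Since $|W(K')|\ge\theta_{t-1}$, the cell $K'$ fires, and so every child $K''$ of $K$ is probed. Whenever $W(K'')$ is nonempty, the list $U_{K''}$ meets it, and by induction all of $W(K'')$ is found. This proves the claim.

The root is probed at the start, and its list meets the core unless the core is empty. So a complete round finds the whole core.

*An overflow pays for what is missed.* Let $F$ be the set of all found sites, and put

$$\Phi(F)=32|(A\cap T)\setminus F|-|F\setminus T|.$$

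If all rounds are complete, then (6) for the last round gives $\Phi(F)\le32(k/s+Z_s)$.

Suppose instead that round $u$ overflows at height $t$. At most $k_{j-t}$ of the fired cells of that height lie in $T$, so more than $64k_{j-t}/a_t$ do not. These cells are disjoint, contain no site of $T$, and each contains at least $\theta_t$ found sites. Hence

$$|F\setminus T|\ge\frac{64k_{j-t}\theta_t}{a_t}=\frac{64k}u .$$

If $u=1$, then $\Phi(F)\le0$, because $|T_j|\le k$. If $u\ge2$, then round $u/2$ was complete, and (6) gives

$$\Phi(F)\le32\Big(\frac{2k}u+Z_{u/2}\Big)-\frac{64k}u=32Z_{u/2}.$$

Finally, if $S\ne F$, then $|S\setminus T|\ge32k$, and so $\Phi(S)\le0$. In every case $\Phi(S)\le32(k/s+\sum_uZ_u)$. Taking expectations and using (6) proves the lemma. □

## D Proof of Lemma 3

The search with threshold $\tau$ uses at most $C\Gamma_jks\tau^{-\kappa}\log(2\Gamma_js^2)$ samples. Since $s\le2^q$ and $s\tau^{-\kappa}=2^q\tau^{1-\kappa}\le2^{\kappa q}$, summing over $\tau$ gives (3). The bound on $|S_j|$ is immediate.

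For the analysis, run the test with threshold $\tau$ on every site in advance, independently across sites. Let $A^\tau$ be the accepted set and $S^\tau$ the output of the search. The lists are independent of $A^\tau$, so Lemma 2 applies conditionally on $A^\tau$.

Let $I^\tau$ count the rejected sites of $T_j$ with $w_Q\ge\tau$. Then $\mathbb EI^\tau\le\gamma k\le k/s$.

Let $O^\tau$ count the sites with $w_Q\le\tau/4$ that are asked about and accepted. When a site is first asked about, its test is independent of the past. Hence $\mathbb EO^\tau\le\gamma\cdot C\Gamma_jks\le Ck/s$.

The sites of $T_j$ with $w_Q<2^{-q}$ have total weight at most $k2^{-q}$. Every other site has a threshold with $\tau\le w_Q\le2\tau$. Therefore

$$w(T_j\setminus S_j)\le k2^{-q}+\sum_\tau2\tau\Big(|(A^\tau\cap T)\setminus S^\tau|+I^\tau\Big).$$

For any site $Q$, the thresholds with $\tau<4w_Q$ sum to at most $8w_Q$. Therefore

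$$8\,w(S_j\setminus T)\ge\sum_\tau\tau\Big(|S^\tau\setminus T|-O^\tau\Big).$$

Combining the two displays,

$$w(T_j\setminus S_j)-\tfrac12w(S_j\setminus T)\le k2^{-q}+\sum_\tau\frac\tau{16}\Big(32|(A^\tau\cap T)\setminus S^\tau|-|S^\tau\setminus T|+32I^\tau+O^\tau\Big).$$

By Lemma 2, each term of the sum has expectation at most $C\tau k/s=Ck2^{-q}$. Multiplying by $2^{-dj}$ and using $k2^{-dj}=b2^{-j}$ gives (4). □

## E Proofs of Theorems 3 and 4

It suffices to use at most $Cn$ samples, since replacing $n$ by a constant multiple changes only the constants.

*The fitting step.* We state its effect in a form that also serves Appendix F. Start with a fit from $m_*$ samples on each cell of some $\mathcal D_{j_0}$. Then process finitely many sets $S_j\subseteq\mathcal D_j$, $j\ge j_0$, in order of depth. Use $m_Q$ fresh samples on each child of $Q\in S_j$.

Just before depth $j$ is processed, the predictor agrees on each $Q\in\mathcal D_j$ with a member of $\mathcal H$. Its risk on $Q$ is therefore at least $r_Q$. If $Q\in S_j$, then by Lemma 1(i) its conditional expected risk on $Q$ after the overwrite is at most $r_Q-e_Q+C\operatorname{vol}(Q)m_Q^{-1/\kappa}$. Summing these changes,

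$$\mathbb ER(\hat f_n)\le\sum_{Q\in\mathcal D_{j_0}}r_Q+Cm_*^{-1/\kappa}-\sum_{j\ge j_0}\mathbb E\,e(S_j)+C\,\mathbb E\sum_{j\ge j_0}\sum_{Q\in S_j}\operatorname{vol}(Q)m_Q^{-1/\kappa}. \tag{7}$$

In the present proof $j_0=0$, $m_*=n$, and $m_Q=2^{\kappa q_j}$ for $Q\in S_j$. By the bound on $|S_j|$, depth $j$ contributes at most $C(q_j+1)2^{-j-q_j}$ to the last term. The number of fitting samples at that depth is within the bound (3).

*The competitor.* Let $g$ belong to the class, and let $T$ be the thin tree of cells meeting its boundary. Starting from the root, split every cell of $T$ of depth at most $J$. By telescoping, the values $r_Q$ over the resulting partition sum to $r_{\rm root}-\sum_{j\le J}e(T_j)$.

On a cell of this partition that is not in $T$, the function $g$ is locally constant, hence constant, and so $R_Q(g)\ge r_Q$. The other cells lie in $T_{J+1}$ and have total volume at most $b2^{-J}$. Since $r_Q\le\operatorname{vol}(Q)$,

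$$R(g)\ge r_{\rm root}-\sum_{j\le J}e(T_j)-b2^{-J}.$$

Gains are nonnegative, so $e(T_j)-e(S_j)\le e(T_j\setminus S_j)-\frac12e(S_j\setminus T)$. From (4) and (7) we obtain

$$\mathbb ER(\hat f_n)-R(g)\le C\Big(n^{-1/\kappa}+2^{-J}+\sum_{j\le J}(q_j+1)2^{-j-q_j}\Big). \tag{8}$$

*The case $d-1>\kappa$.* Here $d\ge3$, so $\Gamma_j=1$. Take $q_j=\lceil\frac54(J-j)\rceil$. The sum in (8) is at most

$$2^{-J}\sum_{j\le J}(q_j+1)2^{-(J-j)/4}\le C2^{-J}.$$

Since $d-1-\frac54\kappa\ge\frac12$, the costs (3) sum to at most

$$C2^{(d-1)J}\sum_{j\le J}(q_j+1)^22^{-(J-j)/2}\le C2^{(d-1)J}.$$

Choosing $2^{(d-1)J}\asymp n$ gives excess risk at most $Cn^{-1/(d-1)}$.

*The case $d-1=\kappa$.* Take $q_j=J-j$. The sum in (8) is at most $CJ^22^{-J}$, and the costs sum to at most $C\Gamma_JJ^32^{\kappa J}$.

For regression with $d=2$, choose $J^62^J\asymp n$. The excess risk is at most $C(\log n)^8/n$. For classification with $d=3$, choose $J^34^J\asymp n$. The excess risk is at most $C(\log n)^{7/2}n^{-1/2}$. □

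## F Proof of Theorem 5

Let $\rho_n$ be the rate in Theorem 3, and choose $j_0$ with $2^{(2\alpha+d)j_0}\asymp n$.

*The strategy.* Start the fitting at depth $j_0$, with $m_*=\lceil n2^{-dj_0}\rceil$. Then $1/m_*\le C\psi_n$. For $j_0\le j\le J$, compute $S_j$ with the regression parameters of Appendix E, now using polynomial local models. Put $S_j=\emptyset$ for $j>J$.

We add further cells according to tolerances $\epsilon_j\ge2^{-2\alpha j}$, $j\ge j_0$, chosen below. If $\epsilon_j\ge2^{-\alpha j}$, put $p_j=0$ and $S_j'=\emptyset$.

Otherwise put $p_j=2^{-2\alpha j}/\epsilon_j$, so that $\epsilon_j<p_j\le1$. Let $S_j'$ be a uniformly random subset of $\mathcal D_j$ whose size is an unbiased random rounding of $p_j2^{dj}$. Each cell then belongs to $S_j'$ with probability $p_j$. Cells of $S_j'$ receive $\lceil p_j/\epsilon_j\rceil$ fitting samples per child.

We fit with the sets $S_j\cup S_j'$, giving a cell that lies in both the larger of its two sample sizes. The added cells contribute at most $C\epsilon_j$ to the last term of (7). When $p_j>0$, they cost at most

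$$C(p_j2^{dj}+1)\frac{p_j}{\epsilon_j}=C\Big(2^{(d-4\alpha)j}\epsilon_j^{-3}+2^{-2\alpha j}\epsilon_j^{-2}\Big) \tag{9}$$

samples.

*The competitor.* Let $g\in\mathrm{PS}(L,\alpha,\beta)$, and let $T$ be the thin tree of cells meeting its boundary. Let $\Pi_j$ be the orthogonal projection onto functions that belong to $\mathcal H$ on each cell of $\mathcal D_j$. For $Q\in\mathcal D_j$ put $\Delta_Q=\mathbf 1_Q(\Pi_{j+1}-\Pi_j)$, as in the multiwavelet decomposition [1]. These are mutually orthogonal projections, and $e_Q=\|\Delta_Qf\|^2$. Since $\Pi_jf\to f$ in $L_2$,

$$\sum_{Q\in\mathcal D_{j_0}}r_Q-R(g)=\|f-\Pi_{j_0}f\|^2-\|f-g\|^2\le\sum_{j\ge j_0}G_j, \tag{10}$$

where

$$G_j=\sum_{Q\in\mathcal D_j}\big(\|\Delta_Qf\|^2-\|\Delta_Q(f-g)\|^2\big).$$

A term with $Q\in T$ is at most $e_Q$. A term with $Q\notin T$ is at most $2\|\Delta_Qf\|\|\Delta_Qg\|$. For such a cell, Definition 2 gives $\|\Delta_Qg\|^2\le C2^{-2\alpha j}\operatorname{vol}(Q)$. Write $E_j=e(\mathcal D_j\setminus T)\le1$. By the Cauchy–Schwarz inequality,

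$$G_j\le e(T_j)+C2^{-\alpha j}\sqrt{E_j}.$$

*Comparison.* Let $\delta_j$ denote the left side of (4). For $j>J$ we have $\delta_j=e(T_j)\le b2^{-j}$. Together with (4) and the sums in Appendix E, this gives $\sum_{j\ge j_0}\delta_j\le C\rho_n$.

The gain of a union of two sets is at least the average of their gains. Applying this outside $T$,

$$\mathbb E\,e(S_j\cup S_j')\ge e(T_j)-\delta_j+\tfrac12p_jE_j .$$

Hence

$$G_j-\mathbb E\,e(S_j\cup S_j')\le\delta_j+C2^{-\alpha j}\sqrt{E_j}-\tfrac12p_jE_j\le\delta_j+C\epsilon_j.$$

For the last step, use $E_j\le1$ when $p_j=0$, and maximize over $\sqrt{E_j}$ when $p_j>0$. Combining this with (7) and (10),

$$\mathbb ER(\hat f_n)-R(g)\le C\Big(\rho_n+\psi_n+\sum_{j\ge j_0}\epsilon_j\Big).$$

*Choice of tolerances.* Suppose first that $\alpha>d/4$. Fix $0<a<\min\{\alpha,(4\alpha-d)/3\}$ and take

$$\epsilon_j=2^{-2\alpha j_0-a(j-j_0)}.$$

Then $\epsilon_j\ge2^{-2\alpha j}$, only finitely many $p_j$ are positive, and $\sum_j\epsilon_j\le C\psi_n$. Both terms of (9) decrease geometrically in $j$, and their total is at most $C2^{(d+2\alpha)j_0}\le Cn$.

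Now suppose that $\alpha\le d/4$. Whenever $p_j>0$, the first term of (9) dominates the second. Choose $j_1\ge j_0$ with $2^{(d-\alpha)j_1}\asymp n$. For $j>j_1$ put $\epsilon_j=2^{-\alpha j}$, so that $p_j=0$. For $j_0\le j\le j_1$ put

$$\epsilon_j=\begin{cases}\max\{2^{-2\alpha j},\ 2^{-\alpha j_1-(d-4\alpha)(j_1-j)/6}\},&\alpha<d/4,\\ \max\{2^{-2\alpha j},\ (\log n/n)^{1/3}\},&\alpha=d/4.\end{cases}$$

If $\alpha<d/4$, the costs (9) sum to at most $C2^{(d-\alpha)j_1}\le Cn$, and

$$\sum_j\epsilon_j\le C(2^{-2\alpha j_0}+2^{-\alpha j_1})\le C\psi_n.$$

If $\alpha=d/4$, each of the $O(\log n)$ depths costs at most $Cn/\log n$, and $\sum_j\epsilon_j\le C(\log n)^{4/3}\psi_n$.

Finally, $\rho_n=n^{-1/(d-1)}$ for $d\ge3$, and $\rho_n=o(\psi_n)$ for $d=2$. □
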